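\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\erf}{erf}

\title{\emph{Elementary} capacity analysis of treelike \emph{sign} perceptron networks:\\ the lifted RDT bound without Gaussian comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

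\begin{document}
\maketitle

\centerline{\textbf{Abstract}}\vspace*{0.1in}

We study how many random data points a treelike committee machine with $d$ hidden sign perceptrons can memorize. Stojnic \cite{Lifted} gave an upper bound on this capacity for every odd $d$. His derivation uses partially lifted Random Duality Theory (RDT), which rests on an exponential form of Gordon's min--max comparison theorem. We give a short, self-contained proof of the bound that uses no comparison theorem, duality, concentration of measure or large deviation asymptotics. A one-variable integral shows that adding a Gaussian line to an arbitrary cone $K$ multiplies $\mE e^{-\tau\dist(\bg,K)^2/2}$, on average, by at most $\sqrt{1+\tau}$. Each weight of the network costs one such factor, and Markov's inequality finishes the proof. The argument also bounds the probability of memorization explicitly in every finite dimension.

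\vspace*{0.2in}\noindent\textbf{Index Terms: Treelike committee machines; Memory capacity; Random subspaces and cones.}

\section{Introduction}
\label{sec:intro}

The number of randomly labeled examples that a neural network can fit is a basic measure of its expressive power. For one sign perceptron this is a convex feasibility question with a classical answer. With a hidden layer convexity is lost, and good upper bounds have required much heavier tools. This paper shows that the bound of \cite[Theorem 3]{Lifted} follows from calculus. We first describe the model and what is known about it.

\subsection{Background (model, assumptions, prior work)}
\label{sec:model}

A \emph{treelike committee machine} (TCM) with $n$ inputs and $d$ hidden neurons cuts its input $\bx\in\mR^n$ into blocks $\bx^{(1)},\dots,\bx^{(d)}$ of length $\delta\triangleq n/d$. Given weights $\bz^{(1)},\dots,\bz^{(d)}\in\mR^\delta$, it outputs
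\begin{equation}\label{eq:net}
\sign\Big(\sum_{j=1}^d\sign\big((\bx^{(j)})^T\bz^{(j)}\big)\Big).
\end{equation}

\noindent\textbf{Memory capacity:} A data set is \emph{memorized} if some choice of weights sends every input to its label. For a sequence of labeled inputs, let $C_n$ be the largest $m$ such that the first $m$ of them are memorized. The $n$-scaled capacity is $c(d;\sign)\triangleq\limsup_{n\to\infty}C_n/n$.

\smallskip
\noindent\textbf{Structural assumptions:} As in \cite{Lifted}, $d$ is odd and fixed, there are no thresholds, and $\|\bz^{(j)}\|_2=1$ for all $j$. We use only that $\bz^{(j)}\ne0$.

\smallskip
\noindent\textbf{Data assumptions:} The $m$ inputs are the rows of $X=[X^{(1)},\dots,X^{(d)}]$, where the blocks $X^{(j)}\in\mR^{m\times\delta}$ have iid standard normal entries. The labels are $\pm1$ and independent of $X$. Multiplying each row by its label preserves the law of $X$, so we take the label vector to be $\one$.

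\smallskip
\noindent\textbf{Relevant prior work:} A single perceptron has $c(1;\sign)=2$ \cite{Wendel,Cover}.

\underline{\emph{Counting and replica methods:}} Mitchison and Durbin \cite{MD} bounded the TCM capacity by counting the sign patterns of the hidden layer. Replica symmetric and one-step replica symmetry breaking predictions were obtained in \cite{BHS,EKTVZ}.

\underline{\emph{Gaussian comparison:}} Stojnic \cite{Plain} applied Gordon's theorem \cite{Gordon85,Gordon88} to turn the replica symmetric prediction into an upper bound, and lowered that bound in \cite{Lifted} by comparing exponential moments. The extension to other activations in \cite{Generic} follows the same route. We know of no other proof of the lifted bound. Gordon's inequality itself was recently reproved, and extended to matrix variables, by an interpolation argument \cite{Bosch}.

\underline{\emph{Conic geometry and level crossings:}} Our Lemma \ref{lem:ball} is a relative of Gordon's escape through a mesh theorem \cite{Gordon88}. For \emph{convex} cones, estimates like those of Section \ref{sec:line} follow from the conic Steiner and kinematic formulas \cite{ALMT,MT}, and our functional $\mu$ is a rescaling of the conic Wills functional of McCoy and Tropp \cite[Remark 4.7]{MT}. The cones needed here are not convex. We treat them by bounding a supremum by a total variation, in the tradition of Rice's formula (see \cite{Davies,JS}), and by rotating a Gaussian pair as in the Maurey--Pisier argument \cite{Pisier}. The exchange of blocks one at a time in Section \ref{sec:cap} is in the manner of Lindeberg. We borrow these ideas, but the proof uses no theorem from these works.

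\smallskip
\noindent\textbf{Our contributions:} Let $\cM\subset\mR^d$ be the set of vectors with at most $\lfloor d/2\rfloor$ negative entries. For a standard normal $\bg\in\mR^d$ and $t>0$, put
\begin{equation}\label{eq:I}
I(t)\triangleq\mE e^{-\frac t2\dist(\bg,\cM)^2}\in(\tfrac12,1),
\qquad
c_*(d)\triangleq\inf_{t>0}\frac{\log(1+t)}{-2\log I(t)}.
\end{equation}
\emph{\textbf{(i)}} We show that the probability of memorization is at most $(1+t)^{n/2}I(t)^m$ times a polynomial in $n$ (Theorem \ref{thm:finite}). Hence $c(d;\sign)\le c_*(d)$. \emph{\textbf{(ii)}} One substitution shows that $c_*(d)$ is at most the max--min bound $\bar c(d;\sign)$ of \cite{Lifted}. This proves \cite[Theorem 3]{Lifted} for every odd $d$, with an exponential rate (Theorem \ref{thm:main}). The deepest fact we use is that Lipschitz functions are differentiable almost everywhere. Table \ref{tab:compare} compares the two arguments.

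\begin{table}[h]
\caption{Ingredients of the two derivations}
\label{tab:compare}
\centering\small
\begin{tabular}{lll}
\hline\hline
\textbf{Task} & \textbf{Lifted RDT} \cite{Lifted} & \textbf{This paper}\\
\hline
Removing the weights & Lagrangian, exponential Gordon comparison & one integral, iterated\\
Decoupling the data points & square root trick, Laplace asymptotics & Markov's inequality\\
Cost of the weights & asymptotics of $\mE\exp(c_3\sqrt n\,\|H\|_F)$ & $\sqrt{1+t}$ per weight\\
Passing to probabilities & concentration of the optimal value & not needed\\
\hline\hline
\end{tabular}
\end{table}

\section{Random line analysis}
\label{sec:line}

A \emph{cone} is a set $K\subseteq\mR^m$ that is closed under multiplication by positive scalars. It need not be convex. Fix $\tau>0$, let $\bg,\bh\in\mR^m$ be independent standard normal vectors, and set
\[
\mu(K)\triangleq\mE_{\bg}\, e^{-\frac\tau2\dist(\bg,K)^2}.
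\]
A subspace of codimension $k$ has $\mu=(1+\tau)^{-k/2}$, so adding a generic line to a proper subspace multiplies $\mu$ by exactly $\sqrt{1+\tau}$. The key fact is that no cone gains more.

\begin{lemma}[Adding a random line]\label{lem:line}
Every nonempty cone $K\subseteq\mR^m$ satisfies
\[
\mE_{\bh}\,\mu(K+\mR\bh)\le\sqrt{1+\tau}\,\mu(K).
\]
\end{lemma}

\begin{proof}
The function $\rho\triangleq\dist(\cdot,K)$ is $1$-Lipschitz, and $\rho(\lambda\bu)=\lambda\rho(\bu)$ for $\lambda>0$. It is therefore differentiable at almost every $\bu$, and at such points
\begin{equation}\label{eq:grad}
\|\nabla\rho(\bu)\|_2\le1,\qquad \nabla\rho(\lambda\bu)=\nabla\rho(\bu),\qquad \bu^T\nabla\rho(\bu)=\rho(\bu).
\end{equation}
We must bound $\mE\sup_{s\in\mR}\psi(s)$, where $\psi(s)\triangleq e^{-\frac\tau2\rho(\bg+s\bh)^2}\le1$. Since $\psi$ is Lipschitz,
\[
2\psi(s)\le\psi(S)+\psi(-S)+\int_{\mR}|\psi'|\qquad\text{for }|s|\le S.
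\]
Also $\rho(\bg\pm S\bh)\ge S\rho(\pm\bh)-\|\bg\|_2$, so $\psi(\pm S)\to0$ as $S\to\infty$ unless $\rho(\pm\bh)=0$. Hence
\begin{equation}\label{eq:tv}
\mE\sup_s\psi(s)\le\mP(\rho(\bh)=0)+\frac12\int_{\mR}\mE|\psi'(s)|\,ds.
\end{equation}

Fix $s$. Almost surely $\psi'(s)=-\tau\rho(\bg+s\bh)\,\bh^T\nabla\rho(\bg+s\bh)\,\psi(s)$. Let $\bu,\bv\in\mR^m$ be independent standard normal vectors. The Gaussian pairs
\[
(\bg+s\bh,\ \bh)\qquad\text{and}\qquad\Big(\sqrt{1+s^2}\,\bu,\ \frac{s\bu+\bv}{\sqrt{1+s^2}}\Big)
\]
have the same covariance, hence the same law. With $r\triangleq\rho(\bu)$ and $\zeta\triangleq\bv^T\nabla\rho(\bu)$, neither of which involves $s$, (\ref{eq:grad}) gives
\[
\mE|\psi'(s)|=\mE\Big[\tau r\,|sr+\zeta|\,e^{-\frac\tau2(1+s^2)r^2}\Big].
\]

Now condition on $\bu$, so that $\zeta$ is a centered normal of variance at most $1$, and integrate over $s$. The integrand vanishes if $r=0$. If $r>0$, substitute $y=sr$. With an independent $Y\sim N(0,1/\tau)$ we get
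\[
\frac12\,\mE_{\zeta}\int_{\mR}\tau r\,|sr+\zeta|\,e^{-\frac\tau2(1+s^2)r^2}ds
=e^{-\frac\tau2r^2}\sqrt{\frac{\pi\tau}{2}}\;\mE_{Y,\zeta}|Y+\zeta|
\le\sqrt{1+\tau}\,e^{-\frac\tau2r^2},
\]
because $\mE|Y+\zeta|\le\sqrt{2/\pi}\,\sqrt{1/\tau+1}$. So the right side of (\ref{eq:tv}) is at most
\[
\mP(r=0)+\sqrt{1+\tau}\;\mE\big[e^{-\frac\tau2r^2};\,r>0\big]\le\sqrt{1+\tau}\,\mu(K).\qedhere
\]
\end{proof}

The functional $\mu$ is itself a hitting probability. Let $B$ be the open ball with center $\bg$ and an independent radius $R$, where $R^2/2$ is exponential with rate $\tau$. Then
\begin{equation}\label{eq:hit}
\mP(B\cap K\neq\emptyset)=\mP\big(R>\dist(\bg,K)\big)=\mu(K).
\end{equation}
Iterating Lemma \ref{lem:line} therefore compares a random subspace with a random ball.

\begin{lemma}[Subspace versus ball]\label{lem:ball}
Let $\bh_1,\dots,\bh_\delta\in\mR^m$ be independent standard normal vectors, and let $V\triangleq\{\sum_iz_i\bh_i:\bz\neq0\}$. Every cone $K\subseteq\mR^m$ (taken $\sigma$-compact, for measurability) satisfies
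\[
\mP(V\cap K\ne\emptyset)\le2\delta(1+\tau)^{\delta/2}\,\mP(B\cap K\neq\emptyset).
\]
\end{lemma}

\begin{proof}
We may assume $K\neq\emptyset$. Suppose that $\sum_lz_l\bh_l\in K$ and $z_i\ne0$. Dividing by $|z_i|$ shows that $\bh_i$ or $-\bh_i$ lies in the cone $K_i\triangleq K+\sum_{l\neq i}\mR\bh_l$. As $\bh_i$ is independent of $K_i$, each of these $2\delta$ events has probability at most $\mE\mu(K_i)$. Applying Lemma \ref{lem:line} $\delta-1$ times gives $\mE\mu(K_i)\le(1+\tau)^{(\delta-1)/2}\mu(K)$. A union bound and (\ref{eq:hit}) finish the proof.
\end{proof}

\section{The \emph{lifted} bound without duality}
\label{sec:cap}

We restate memorization as a hitting event, replace each subspace by a ball, and match the result with the formula of \cite{Lifted}. A fourth step, which is not part of the proof, checks the outcome against known results.

\medskip
\noindent\underline{1) \textbf{\emph{Geometric memorization characterization:}}} Call a tuple $(S_1,\dots,S_d)$ of subsets of $\mR^m$ \emph{feasible} if some $Q\in\mR^{m\times d}$ has every row in $\cM$ and has its $j$-th column in $S_j$ for every $j$. Let $V_j\triangleq\{X^{(j)}\bz:\bz\ne0\}$. The output (\ref{eq:net}) can equal $1$ only if at most $\lfloor d/2\rfloor$ hidden neurons receive a negative input, whichever convention is used for $\sign(0)$. Taking $Q_{:,j}=X^{(j)}\bz^{(j)}$ gives
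\begin{equation}\label{eq:char}
(X,\one)\text{ is memorized}\quad\Longrightarrow\quad(V_1,\dots,V_d)\text{ is feasible}.
\end{equation}

\medskip
\noindent\underline{2) \textbf{\emph{Replacing subspaces by balls:}}} Once all hidden neurons but one are fixed, the remaining one has to hit a cone. So Lemma \ref{lem:ball} applies to each neuron in turn.

\begin{theorem}[Probability of memorization; finite $n$]\label{thm:finite}
For every odd $d$, all $m,\delta\geq1$, $n=d\delta$, and all $t>0$,
\begin{equation}\label{eq:finite}
\boxed{\ \mP_X\big((X,\one)\text{ is memorized}\big)\le2(2n)^{2d}\,(1+t)^{n/2}\,I(t)^m.\ }
\end{equation}
\end{theorem}

\begin{proof}
Take $\tau=(1+1/n)t$. Let $B_1,\dots,B_d$ be copies of $B$, independent of each other and of $X$. Denote their radii by $R_j$, and let $G\in\mR^{m\times d}$ have their centers as columns. For $0\le j\le d$, put
\[
p_j\triangleq\mP\big((B_1,\dots,B_j,V_{j+1},\dots,V_d)\text{ is feasible}\big).
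\]
Fix $j\geq1$ and condition on $B_1,\dots,B_{j-1},V_{j+1},\dots,V_d$. Let $K$ be the set of $\bq\in\mR^m$ for which $(B_1,\dots,B_{j-1},\{\bq\},V_{j+1},\dots,V_d)$ is feasible. Membership in $K$ depends only on the signs of the entries of $\bq$, so $K$ is a $\sigma$-compact cone. The events defining $p_{j-1}$ and $p_j$ are $V_j\cap K\neq\emptyset$ and $B_j\cap K\neq\emptyset$. Lemma \ref{lem:ball} gives $p_{j-1}\le2\delta(1+\tau)^{\delta/2}p_j$, and therefore
\begin{equation}\label{eq:swap}
p_0\le(2\delta)^d(1+\tau)^{n/2}p_d.
\end{equation}
If $Q$ witnesses the feasibility of $(B_1,\dots,B_d)$, then
\[
\sum_{k=1}^m\dist(G_{k,:},\cM)^2\le\|G-Q\|_F^2\le\sum_{j=1}^dR_j^2.
\]
The rows of $G$ and the radii are all independent, so Markov's inequality yields
\begin{equation}\label{eq:markov}
p_d\le\mE\exp\Big(\frac t2\sum_{j}R_j^2-\frac t2\sum_{k}\dist(G_{k,:},\cM)^2\Big)
=\Big(\frac{\tau}{\tau-t}\Big)^dI(t)^m=(n+1)^dI(t)^m.
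\end{equation}
Combine (\ref{eq:char}), (\ref{eq:swap}) and (\ref{eq:markov}), using $2\delta(n+1)\le(2n)^2$ and $(1+\tau)^{n/2}\le\sqrt e\,(1+t)^{n/2}$.
\end{proof}

\noindent\underline{3) \textbf{\emph{Recovering the lifted formula:}}} The bound of \cite{Lifted} is written in terms of the following quantities.\footnote{The statement in \cite{Lifted} has a stray second minus sign in the exponent of $\bar\varphi_1$. We use the form derived in its proof.} For $c_3,\gamma>0$, with $t=\frac{c_3}{2\gamma}$, $b=\lfloor\frac d2\rfloor$ and $\bar\varphi_4(y)=\erf(|y|/\sqrt2)$, let
\begin{align}
\bar\varphi_1(l;d)&=\frac{l\binom{b+l}{l}}{(1+t)^{(l-1)/2}}\,\frac1{\sqrt{2\pi}}\int_{\mR}\bar\varphi_4\big(y\sqrt{1+t}\big)^{l-1}\big(1-\bar\varphi_4(y)\big)^{b}e^{-\frac{(1+t)y^2}{2}}dy,\nonumber\\
I_Q&=\frac12+\frac1{2^d}\sum_{l=1}^{b+1}\binom{d}{b+1-l}\bar\varphi_1(l;d),\nonumber\\
I_{sph}&=\gamma_{sph}-\frac1{2c_3}\log\Big(1-\frac{c_3}{2\gamma_{sph}}\Big),\qquad\gamma_{sph}=\frac{c_3+\sqrt{c_3^2+4}}{4},\nonumber\\
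F(\alpha;c_3,\gamma)&=\frac{c_3}2+\gamma-\frac\alpha{c_3}\log I_Q-I_{sph}.\label{eq:F}
\end{align}
There, $\bar c(d;\sign)$ is the zero of $\bar\phi_0(\alpha)=\max_{c_3}\min_\gamma F$ beyond which $\bar\phi_0$ is positive. To avoid assuming that the extrema are attained, we set
\begin{equation}\label{eq:cbar}
\bar c(d;\sign)\triangleq\inf\Big\{\alpha>0:\ \inf_{\gamma>0}F(\alpha;c_3,\gamma)\ge0\ \text{ for some }c_3>0\Big\}.
\end{equation}
Nothing is lost by this reading. The set in (\ref{eq:cbar}) contains every $\alpha$ with $\bar\phi_0(\alpha)>0$, and every zero of $\bar\phi_0$ at which the maximum is attained.

\begin{theorem}[Lifted capacity bound; Theorem 3 of \cite{Lifted}]\label{thm:main}
Let $d$ be odd. Then $c_*(d)\le\bar c(d;\sign)$. If $m/n\to\alpha>c_*(d)$, and in particular if $m/n\to\alpha>\bar c(d;\sign)$, then for some $\eta>0$ and all large $n$,
\begin{equation}\label{eq:fail}
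\mP_X\big(\text{the TCM fails to memorize }(X,\one)\big)\ge1-e^{-\eta n}.
\end{equation}
Moreover, almost surely,\footnote{In \cite{Lifted} this consequence is printed with a strict inequality. It has to be read as $\le$, since $c(1;\sign)=\bar c(1;\sign)=2$.}
\begin{equation}\label{eq:cap}
\boxed{\ c(d;\sign)\le c_*(d)\le\bar c(d;\sign).\ }
\end{equation}
\end{theorem}

\begin{proof}
If $\alpha>c_*(d)$, then $\frac12\log(1+t)+\alpha\log I(t)<0$ for some $t>0$, and (\ref{eq:fail}) follows from (\ref{eq:finite}). Taking $m=\lceil\alpha n\rceil$, applying the Borel--Cantelli lemma and letting $\alpha\downarrow c_*(d)$ gives the first inequality in (\ref{eq:cap}). The second is proved in two parts.

\underline{\textbf{\emph{(i)} $I_Q=I(t)$:}} This order statistics computation is the one in \cite{Lifted}. With probability $\frac12$ we have $\bg\in\cM$. Otherwise $\bg$ has $b+l$ negative entries for some $1\le l\le b+1$, which happens with probability $2^{-d}\binom d{b+1-l}$. To reach $\cM$, at least $l$ of these entries must become nonnegative, so $\dist(\bg,\cM)^2$ is the sum of the $l$ smallest of their squares.

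The magnitudes of the entries are independent of their signs. There are $l\binom{b+l}l$ ways to choose the positions of the $l$ smallest magnitudes and of the largest among them. Suppose that the latter equals $|y|$. Then each of the $b$ larger magnitudes contributes a factor $1-\bar\varphi_4(y)$, and each of the $l-1$ smaller ones contributes
\[
\frac1{\sqrt{2\pi}}\int_{-|y|}^{|y|}e^{-\frac{(1+t)w^2}{2}}dw=\frac{\bar\varphi_4(y\sqrt{1+t})}{\sqrt{1+t}}.
\]
Integrating against $e^{-(1+t)y^2/2}dy/\sqrt{2\pi}$ shows that the conditional mean of $e^{-\frac t2\dist(\bg,\cM)^2}$ is $\bar\varphi_1(l;d)$. Summing over $l$ gives $I_Q=I(t)$.

\underline{\textbf{\emph{(ii)} Choosing $\gamma$:}} Let $\alpha$ and $c_3$ be as in (\ref{eq:cbar}), and take $\gamma=\gamma_{sph}-\frac{c_3}2>0$. Then
\[
1-\frac{c_3}{2\gamma_{sph}}=\frac{\gamma}{\gamma+c_3/2}=\frac1{1+t},
\]
and the terms $\frac{c_3}2+\gamma-\gamma_{sph}$ in (\ref{eq:F}) cancel. What remains is
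\[
0\le F(\alpha;c_3,\gamma)=-\frac1{c_3}\Big(\alpha\log I(t)+\frac12\log(1+t)\Big).
\]
By (\ref{eq:I}) this implies $\alpha\ge c_*(d)$. Hence $\bar c(d;\sign)\ge c_*(d)$.
\end{proof}

\noindent\underline{4) \textbf{\emph{Checking against known results:}}} Write $x=(1+t)^{-1/2}\in(0,1)$.

\emph{Plain RDT.} Letting $t\to0$ in (\ref{eq:I}) gives $c_*(d)\le1/\mE\dist(\bg,\cM)^2$, which is the bound of \cite{Plain}. For $d=1$ we have $I(t)=(1+x)/2$ and $c_*(1)=2$, the exact capacity.

\emph{Counting.} Let $d\ge3$ and let $\mathcal H$ be the binary entropy in nats. The bound of \cite{MD} is the root $\alpha>2/d$ of $d\,\mathcal H(\frac1{\alpha d})=\log2$. The set $\cM$ is a union of $2^{d-1}$ orthants, and bounding a maximum over them by a sum gives $I(t)<(1+x)^d/2$. At $x=1/(\alpha d-1)$ this yields
\[
-\log x+\alpha\log I(t)<\alpha\big(d\,\mathcal H(\tfrac1{\alpha d})-\log2\big)=0.
\]
So $c_*(d)$ is strictly below the bound of \cite{MD} for every odd $d\ge3$. In \cite{Lifted} the corresponding comparison is numerical.

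\emph{The value at $d=3$.} Here $\bar\varphi_1(1;3)$ and $\bar\varphi_1(2;3)$ reduce to a planar and a solid angle, and
\[
I(t)=\frac12+\frac{3x}{2\pi}\arctan\frac1x+\frac{3x^2}{4\pi}\arcsin\frac1{1+x^2}.
\]
Numerical minimization gives $c_*(3)\approx3.455$, near $x=0.4$, whereas \cite[Table 1]{Lifted} lists $\bar c(3;\sign)$ as $3.43$. By Theorem \ref{thm:main} the formula of \cite{Lifted} cannot give less than $c_*(3)$, so that entry appears to be a small numerical inaccuracy.

\emph{The comparison step of \cite{Lifted}.} Avoiding Gordon's theorem also avoids a difficulty in the original derivation. The exponential comparison displayed in the proof of \cite[Theorem 2]{Lifted} uses a single auxiliary scalar normal for all $d$ blocks. Its left side is at least $2^{-m}e^{c_3^2/2}$, because fixed weights memorize with probability $2^{-m}$. Supporting the dual variable $\Lambda$ on one column shows that its right side is at most $\mE e^{c_3\|H\|_F/\sqrt d}=e^{c_3^2/(2d)+O(c_3)}$, where $H\in\mR^{\delta\times d}$ is standard normal and $m,n$ are fixed. For $d\geq3$ that intermediate inequality therefore cannot hold for all $c_3$. Theorem \ref{thm:main} shows that the capacity bound drawn from it is nevertheless correct.

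\section{Conclusion}
\label{sec:conc}

We derived the partially lifted RDT bound on the TCM capacity from one inequality about a cone and a random line. The bound expresses a simple balance: each weight contributes a factor $\sqrt{1+t}$, and each data point contributes a factor $I(t)$.

The proof of Theorem \ref{thm:finite} uses only that membership in $\cM$ is determined by signs. With the corresponding set in place of $\cM$, it applies to any Boolean output gate, for example to the parity machine. Activations such as ReLU depend on magnitudes as well, and are not covered by this argument. Like \cite{Lifted}, we prove only an upper bound, and we do not claim that it is tight for $d\geq3$.

\end{document}
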